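# Two-stage stochastic minimum $s-t$ cuts on series-parallel graphs: The integrality gap is $K/2^{\Theta(\log^*K)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear relaxation of the standard 0-1 model for the two-stage stochastic minimum $s-t$ cut problem is exact on trees, whereas on general digraphs with $K$ scenarios its integrality gap is $K$. We study this gap on two-terminal series-parallel digraphs, rooted at their source and with arbitrary nonnegative scenario-dependent costs. For two scenarios the relaxation is exact. As $K$ grows, the worst-case gap is $K/2^{\Theta(\log^*K)}$, where $\log^*$ is the iterated logarithm. The gap is therefore sublinear, but it eventually exceeds $K/\log\log\cdots\log K$ for any fixed number of logarithms. The lower bound comes from random walks on a sequence of scales. The upper bound rests on a regularity lemma for processes on the decomposition tree.

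**KEYWORDS**

integrality gap, minimum $s-t$ cut problem, regularity lemma, series-parallel graphs, two-stage stochastic programming

## 1 | INTRODUCTION

Let $G=(V,A)$ be a directed graph with root $s$, and write $[K]=\{1,\dots,K\}$. Rebennack, Prokopyev, and Singh [10] introduced the following problem.

**Definition 1.** Scenario $k\in[K]$ has probability $p^k>0$ and terminal $t^k\ne s$. Arc $e$ costs $c_e\ge0$ in the first stage and $d_e^k\ge0$ in scenario $k$. The *two-stage stochastic minimum $s-t$ cut problem* asks for arc sets $E_0,\dots,E_K$ such that $E_0\cup E_k$ meets every $s-t^k$ path for each $k$, and $\sum_{e\in E_0}c_e+\sum_kp^k\sum_{e\in E_k}d_e^k$ is minimum.

The authors of [10] give a 0-1 model and show that it is totally unimodular on trees, but not on a triangle with a pendant arc. They prove $\mathcal{NP}$-hardness on general graphs for two scenarios. They also report that the linear programming (LP) relaxation was integral on thousands of random instances. Even on their purpose-built hard instances, all reported ratios of the optimum to the LP value are below 2.

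This raises the question of how much of the strength of the relaxation survives just beyond trees. We consider *series-parallel digraphs*, which are built from single arcs by two operations. Series composition identifies the sink of one graph with the source of another. Parallel composition identifies the two sources and the two sinks. The root $s$ is the source, and the terminals are arbitrary. Let $\gamma(K)$ be the supremum, over all such instances with $K$ scenarios, of the ratio of the optimum to the LP value.

Previous work leaves a wide range for $\gamma(K)$. Solving each scenario separately, with costs $\min\{c_e,p^kd_e^k\}$, bounds the gap by $K$ on every graph. This is tight on general digraphs, because the problem contains directed multicut with $K$ pairs, whose gap is $K$ [11]. For series-parallel graphs, Goerigk, Kasperski, and Zieliński [4, Theorem 13] prove logarithmic inapproximability of the corresponding two-stage shortest path problem. That problem becomes ours when the two compositions are exchanged. The group Steiner problem on trees is also a series-parallel special case, so the polylogarithmic gap of [6] carries over. We are not aware of an earlier lower bound beyond polylogarithmic, or of a sublinear upper bound.

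Related problems behave much better. When second-stage costs are scenario-dependent multiples of the first-stage costs, the undirected problem has a constant-factor approximation [5]. The usual concurrent flow-cut gap of undirected series-parallel graphs is 2 [2, 9].

Put $\mathrm{tow}(0)=1$, $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$, and $\log^*K=\min\{i:\mathrm{tow}(i)\ge K\}$. We write $\log$ for the logarithm to base 2. Our contributions are as follows.

(i) We show that $\gamma(2)=1$ and $\gamma(3)>1$.

(ii) We prove $\gamma(K)\ge 2^{-20}\,16^{-\log^*K}K$, using instances with a common terminal.

(iii) We prove $\gamma(K)\le 2^{-\lfloor(\log^*K)/\Delta\rfloor}K$ for an absolute constant $\Delta$.

The proof of (iii) adapts several known techniques. We combine the weak regularity argument of Frieze and Kannan [3] with the energy increment behind strong regularity [1, 13]. Our decomposition may depend only on the past, a requirement also found in online principal component analysis [8]. We compare mixtures of distributions by the second moment method of [7]. The game in Section 4 is similar in spirit to Spencer's balancing games [12].

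Section 2 states the model and proves (i). Section 3 proves (ii). Section 4 introduces a game and two tools for analyzing it, which Section 5 uses to prove (iii). Section 6 concludes.

## 2 | MATHEMATICAL PROGRAMMING FORMULATION

The model of [10] is

$$
\begin{aligned}
\min\quad&\sum_{e\in A}\Lambda(e),\qquad\text{where }\Lambda(e):=c_ey_e+\sum_kp^kd_e^ku_e^k,\\
\text{s.t.}\quad&y_{ij}+u_{ij}^k\ge x_j^k-x_i^k,\qquad ij\in A,\ k\in[K],\\
&x_s^k=0,\quad x_{t^k}^k=1,\qquad k\in[K],
\end{aligned}\tag{2.1}
$$

with binary variables. Let OPT be its value and LP the value of its relaxation. Equivalently, LP is the minimum over $y,u\ge0$ such that every $s-t^k$ path has length at least 1 under $y+u^k$. We disregard instances with $\mathrm{LP}=0$, for which $\mathrm{OPT}=0$.

A cost of $\infty$ fixes a variable at zero. All our instances have solutions of finite cost, and the polytope has finitely many vertices. Hence $\infty$ can be replaced by a large number without changing OPT or LP. We allow parallel arcs, which can be removed by subdividing with arcs of infinite cost.

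### 2.1 | Decomposition trees

We may assume that every terminal is the sink $t$. To see this, add a parallel copy of every arc, with infinite first-stage cost. In scenario $k$, give infinite cost to the copies along one $t^k-t$ path. Give zero cost to all other copies, and to all original arcs that lie on no $s-t^k$ path. Since $G$ is acyclic, the $s-t$ paths avoiding these free arcs are exactly the $s-t^k$ paths followed by the chosen copies. Thus OPT and LP are unchanged.

We call the vertices of the series-parallel decomposition tree *positions*. Position $v$ represents a subgraph $G_v$, and the leaves are the arcs. Let $F_v(S)$ be the least cost of separating the source and sink of $G_v$ in all scenarios of $S\subseteq[K]$. Then $\mathrm{OPT}=F_{\rm root}([K])$, and

$$
F_v(S)=\begin{cases}
\min\{c_e,\sum_{k\in S}p^kd_e^k\},&v\text{ is the arc }e,\\
\sum_{v'\text{ child of }v}F_{v'}(S),&v\text{ is parallel},\\
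\min_{S=S_1\sqcup S_2}\big(F_{v_1}(S_1)+F_{v_2}(S_2)\big),&v\text{ is series, with children }v_1,v_2.
\end{cases}\tag{2.2}
$$

An *allocation* consists of numbers $z_k(v)\ge0$ with $z_k(\mathrm{root})=1$. They are copied to the children at parallel positions, and satisfy $z_k(v)=z_k(v_1)+z_k(v_2)$ at series positions.

**Lemma 1.** *A pair $y,u\ge0$ satisfies the path constraints if and only if some allocation has $z_k(e)\le y_e+u_e^k$ for all $e,k$. If $y>0$, the allocation can be chosen positive. Every such allocation satisfies*

$$\int_0^1F_e(\{k:z_k(e)>\theta\})\,d\theta\le\Lambda(e).\tag{2.3}$$

*Proof.* Let $\ell_k(v)$ be the source-to-sink distance in $G_v$ under $y+u^k$. Distances add at series positions and take minima at parallel positions. Thus $z_k\le\ell_k$ at the leaves implies $1\le\ell_k(\mathrm{root})$. Conversely, dividing $z_k$ in proportion to the distances at each series position preserves $z_k\le\ell_k$ from the root downward.

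For (2.3), bound the integrand by $c_e$ when $\theta<y_e$, and by the second-stage cost otherwise. ∎

### 2.2 | Two scenarios: the relaxation is exact

A *gate* for $U\subseteq[K]$ consists of two parallel arcs. The first costs 1 in the first stage and $\infty$ in the second. The other costs 0 in the scenarios of $U$, and $\infty$ in the first stage and in all other scenarios. Cutting the gate for a nonempty set $S$ costs 1 if $S\subseteq U$, and $\infty$ otherwise.

**Proposition 1.** *We have $\gamma(2)=1$ and $\gamma(3)\ge4/3$.*

*Proof.* Let $K=2$ and take an allocation for an optimal LP solution. Let $S_v$ be the random subset of $\{1,2\}$ that contains $k$ with probability $z_k(v)$ and contains both scenarios with probability $\min_kz_k(v)$. The quantity $\mathbb EF_v(S_v)$ is additive at parallel positions, and is at most $\Lambda(e)$ at arc $e$ by (2.3).

At a series position, let $X_k$ equal $i\in\{1,2\}$ with probability $z_k(v_i)$, and 0 otherwise. Couple $X_1,X_2$ maximally, so that $\Pr[X_1=X_2=i]=\min_k\Pr[X_k=i]$ for $i=0,1,2$. Then $\{k:X_k=i\}$ has the law of $S_{v_i}$ for $i=1,2$, and $\{k:X_k\ne0\}$ has the law of $S_v$. By (2.2), the quantity at $v$ is at most the sum of those at its children. Hence $\mathrm{OPT}\le\mathrm{LP}$.

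For $K=3$, put gates for $\{1,2\},\{1,3\},\{2,3\}$ in series. Then $\mathrm{OPT}=2$, while cutting half of each gate gives $\mathrm{LP}\le3/2$. ∎

## 3 | LOWER BOUND: THE GAP IS ALMOST LINEAR

By (2.2), a solution sends sets of scenarios down the decomposition tree and splits them at series positions. We construct rounds in which a constant fraction of any set of size $n$ is forced into sets of size $O(\log^2n)$. Each round costs the relaxation only a constant factor.

Let $K>2^{20}$. Define

$$n_0=K,\qquad h_j=\lceil4\log n_{j-1}\rceil,\qquad n_j=64h_j^2,$$

and stop at the first $R$ with $n_R\le2^{20}$. The sequence $n_j$ decreases. If $n_{j-1}\le2^{16}(2^b)^2$ for an integer $b\ge4$, then $h_j\le32b$ and $n_j\le2^{16}b^2$. It follows that $R\le\log^*K$.

Take a Hadamard matrix whose order $M$ is a power of two with $K\le M<2K$, and keep $K$ columns. A uniformly random row $\sigma$ satisfies $\mathbb E\sigma_k\sigma_l=0$ for $k\ne l$.

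The decomposition tree consists of $R$ consecutive rounds. In round $j$, each scenario has a counter that starts at zero and freezes upon reaching $\pm h_j$. The round has $2h_j^2$ *moves*, each consisting of two levels:

- A parallel position has one child for each of the $M$ rows $\sigma$.
- That child is a series position with two children $\varepsilon=\pm1$. In child $\varepsilon$, the counter of each scenario $k$ changes by $\varepsilon\sigma_k$, unless it is frozen.

A scenario *survives* along a branch if it finishes every round $j$ at $+h_j$. Each branch ends in a gate for its surviving scenarios. The number of moves is $D=\sum_j2h_j^2=O(\log^2K)$, so the graph has $2(2M)^D=2^{O(\log^3K)}$ arcs.

**Lemma 2.** *This instance has $\mathrm{LP}\le4^RM^D$.*

*Proof.* Let $\pi_k(v)$ be the probability that $k$ survives if all remaining signs $\varepsilon$ from position $v$ on are independent and fair. Each counter is then a stopped simple random walk, whichever rows are chosen. Hence $\pi_k(v)$ is well defined and unchanged at parallel positions.

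A simple random walk from zero reaches $\pm h$ in expected time $h^2$. By Markov's inequality and symmetry, it is frozen at $+h$ after $2h^2$ moves with probability at least $1/4$. The common root value $\pi$ of the $\pi_k$ is therefore at least $4^{-R}$.

If $v$ has $i$ series positions strictly above it, set $z_k(v)=2^{-i}\pi_k(v)/\pi$. This is an allocation. At a gate it equals $2^{-D}/\pi$ for survivors and zero for other scenarios. Set $y_e=2^{-D}/\pi$ on the first arc of each gate and $u_e^k=z_k(e)$ on the second. By Lemma 1, this is a feasible solution of cost $M^D/\pi$. ∎

**Lemma 3.** *This instance has $\mathrm{OPT}\ge2^{-20}4^{-R}KM^D$.*

*Proof.* Optimal choices in (2.2) assign a set $S_v$ to each position. The optimum is finite, as rounding up the solution of Lemma 2 shows. Thus only survivors reach a gate, and OPT is the number of gates receiving a nonempty set.

Choose a uniformly random *tagged* scenario. Descend the tree by choosing uniformly at parallel positions and following the tagged scenario at series positions. Conditional on reaching $v$, the tag is uniform in $S_v$. A gate $v$ is reached with probability $|S_v|/(KM^D)$. If $S_{\rm end}$ is the set at the gate reached, then

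$$\mathrm{OPT}=KM^D\,\mathbb E\big[1/|S_{\rm end}|\big].\tag{3.1}$$

Consider a move starting with set $S$. Given $\sigma$, let $S_+,S_-$ be the two parts of $S$, and let $\sigma'$ be $\sigma$ with the frozen coordinates set to zero. The expected change of the tagged counter is

$$\frac{\sum_{S_+}\sigma'_k-\sum_{S_-}\sigma'_k}{|S|}\le\frac{|\sum_S\sigma'_k|}{|S|}+\frac{2\min\{|S_+|,|S_-|\}}{|S|}.$$

By orthogonality, the first term has mean at most $|S|^{-1/2}$ over $\sigma$. The second is at most the binary entropy of $|S_+|/|S|$, which is the expected decrease of $\log|S|$.

Suppose round $j$ starts with at most $n_{j-1}$ scenarios in the set. Stop when the set has size at most $n_j$ or the round ends. At this time the tagged counter has expectation at most

$$2h_j^2/\sqrt{n_j}+\log n_{j-1}\le h_j/2.$$

Let $q$ be the probability that the size is then at most $n_j$. In that case the counter is at least $-h_j$. Otherwise the round has ended, and the counter equals $h_j$ because the tag survives. Hence $(1-2q)h_j\le h_j/2$, so $q\ge1/4$.

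Applying this to each round gives $\Pr[|S_{\rm end}|\le2^{20}]\ge4^{-R}$. Now use (3.1). ∎

The two lemmas give the following bound, which is trivial for $K\le2^{20}$.

**Theorem 1.** *For every $K$, we have $\gamma(K)\ge2^{-20}16^{-\log^*K}K$. This holds already for instances with a common terminal and $2^{O(\log^3K)}$ arcs.*

## 4 | A SPLITTING GAME

For the upper bound, we first normalize away the costs.

**Definition 2.** A *game* on $[K]$ is a finite rooted tree with a vector $a(v)\in(0,\infty)^K$ at each position, where $a(\mathrm{root})=(1,\dots,1)$. Each inner position carries a positive probability distribution on its children and has one of two types.

- At a *chance position* $v$, every child has vector $a(v)$.
- A *decision position* $v$ has two children with rational probabilities, and $a(v)$ is the corresponding mean of their vectors.

Define $\Phi_v(S)$ to be $\max_{k\in S}1/a_k(v)$ at a leaf, with value zero for $S=\emptyset$. At a chance position, it is the mean of the children's values. At a decision position, it is $\min_{S=S_1\sqcup S_2}(\Phi_{v_1}(S_1)+\Phi_{v_2}(S_2))$. Let $\Gamma(K)$ be the supremum of $\Phi_{\rm root}([K])$ over all games on $[K]$.

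By induction, $\Phi_v$ is monotone and subadditive, and $\Phi_v(\{k\})\le1/a_k(v)$. At a decision position, $\Phi_v\le\Phi_{v_i}$ for both children. Also $1\le\Gamma(K)\le K$, and $\Gamma$ is nondecreasing, since a constant coordinate can be added to any game.

**Lemma 4.** *We have $\gamma(K)\le\Gamma(K)$. Moreover, in every game, for every $m\ge1$ and nonempty $S$,*

$$\Phi_v(S)\le\frac{\Gamma(m)}m\sum_{k\in S}\frac1{a_k(v)}+m\max_{k\in S}\frac1{a_k(v)}.\tag{4.1}$$

*Proof.* Take an instance with finite costs, a nearly optimal LP solution with $y>0$, and a positive allocation $z$ from Lemma 1. Increase each $\Lambda(e)$ slightly to a positive rational, and let $\Lambda(v)$ be the sum over the arcs of $G_v$.

Make parallel positions chance positions and series positions decision positions. Give child $v'$ of $v$ probability $\Lambda(v')/\Lambda(v)$. Let $\lambda(v)$ be the product of the probabilities used at decision positions on the way to $v$, and put $a_k(v)=z_k(v)/\lambda(v)$. This defines a game, and

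$$F_v(S)\le\frac{\Lambda(v)}{\lambda(v)}\Phi_v(S).$$

At leaves this follows from (2.3). It propagates upward because $\Lambda/\lambda$ is additive at chance positions and unchanged at decision positions. The inequality at the root gives $\gamma(K)\le\Gamma(K)$.

For (4.1), rescaling each coordinate in the subtree at $v$ shows that a set $S'$ of at most $m$ scenarios has $\Phi_v(S')\le\Gamma(m)\max_{k\in S'}1/a_k(v)$. Sort $S$ by increasing $a_k(v)$ and divide it into consecutive blocks of size $m$, the last possibly smaller. The first block gives the last term of (4.1). On each later block, the maximum of $1/a_k(v)$ is at most its mean on the preceding block. ∎

### 4.1 | Small steps

Fix $\delta>0$. A decision position $v$ is a *step* if its children $v^\pm$ have probability $1/2$ each and

$$a_k(v^\pm)=a_k(v)(1\pm\xi_k(v)),\qquad|\xi_k(v)|\le\delta\quad\text{for all }k.$$

All other decision positions are *jumps*.

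**Lemma 5.** *Every game can be replaced by one of no smaller value in which a random descent meets a jump with probability at most $\delta$.*

*Proof.* Work from the leaves upward. At a decision position $v$, take a fine, equally spaced grid on the segment $[a(v_1),a(v_2)]$ that contains both endpoints and $a(v)$. Replace $v$ by the tree of a simple random walk on this grid, started at $a(v)$ and run for a bounded time.

When the walk reaches $a(v_i)$, attach a copy of the subtree at $v_i$. If time expires first, attach a decision position with copies of both subtrees and the appropriate probabilities. For a fine grid, all moves of the walk are steps. For a long time limit, expiry is arbitrarily unlikely.

By subadditivity, distributing a set among several copies of the two subtrees is no cheaper than using one copy of each. Thus the value does not decrease. ∎

We now ignore all positions below jumps, retaining the values $\Phi_v$. A *play* is a path from the root to an *end*, meaning a leaf or a jump. We write $v\prec w$ if $v$ is strictly above $w$, and $\varepsilon(v)=\pm1$ for the child that a play takes at step $v$. The phrase "the first position at which" always refers to a condition determined by the play so far. It means the end if the condition never holds.

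A *drift* assigns a number $\alpha(v)\in[-1/2,1/2]$ to every step. Under the law $\mathbb P_\alpha$, the play takes $v^+$ with probability $(1+\alpha(v))/2$ and follows the given probabilities at chance positions. We write $\mathbb E_\alpha$ for its expectation and $\mathbb E$ for $\mathbb E_0$.

Write $\operatorname{avg}_k=K^{-1}\sum_k$. On $\mathbb R^K$ we use the inner product $\langle x,x'\rangle=\operatorname{avg}_kx_kx'_k$ and its norm. A *process* $\zeta$ assigns a vector $\zeta(v)\in\mathbb R^K$ to each step. Put

$$Q_k^\zeta(w)=\sum_{v\prec w}\zeta_k(v)^2,$$

where such sums always run over steps. The process is *$B$-bounded* if $Q_k^\zeta(w)\le B$ for all $k,w$. It is *$\eta$-diffuse* if, on every play and for all real weights $h(v)$ on its steps with $\sum_vh(v)^2\le1$,

$$\operatorname{avg}_k\max_w\Big|\sum_{v\prec w}h(v)\zeta_k(v)\Big|\le\eta,$$

where $w$ ranges over the play. To *stop* a coordinate at a position is to set it to zero there and below. Stopping coordinates, even at different positions, preserves both properties. When processes are added, their diffuseness bounds add.

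### 4.2 | A regularity lemma

A *system of $H$ tests* attaches vectors from $\{\pm1\}^K$ to steps, with at most $H$ vectors on any play. Two scenarios are in the same *cell* at step $v$ if they agree on all tests attached at or above $v$. Thus the cells are refined along each play.

**Lemma 6.** *Fix $B\ge1$, $\kappa>0$, and a function $\eta:\mathbb Z_{\ge0}\to(0,1]$. Define*

$$H_0=0,\qquad J_j=\lceil4\sqrt B/\eta(H_j)\rceil,\qquad H_{j+1}=H_j+J_j^{12}.$$

*Let $\zeta$ be a $B$-bounded process whose entries are sufficiently small in terms of $B,\kappa,\eta$. Then, for some $j\le B/\kappa$, there is a decomposition $\zeta=f+g+r$ such that:*

*(a) $f$ is constant on the cells of a system of $H_j$ tests;*

*(b) $\mathbb E\operatorname{avg}_kQ_k^g(\mathrm{end})\le\kappa$;*

*(c) $r$ is $\eta(H_j)$-diffuse;*

*(d) $\operatorname{avg}_kQ_k^f\le B$ and $\operatorname{avg}_kQ_k^r\le B$ everywhere, and all entries of $f,g,r$ have absolute value at most $2\max|\zeta|$.*

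*Proof.* We construct nested systems $\mathcal T_j$ of $H_j$ tests, starting with the empty system. Given $\mathcal T_j$, put $J=J_j$ and $N=J^6$. Divide the steps of each play into *epochs* according to the value of $\lfloor N\operatorname{avg}_kQ_k^\zeta(v)/B\rfloor$. There are at most $N+1$ epochs. Since the entries are small, $\sum\|\zeta(v)\|^2\le2B/N$ in each.

Keep all tests of $\mathcal T_j$, and add tests from the root downward. At the first step of each epoch other than the first, let $\Pi$ be the orthogonal projection that averages over the current cells. While some $\varphi\in\{\pm1\}^K$ satisfies

$$\sum_{v\text{ in the preceding epoch}}\langle\varphi,\zeta(v)-\Pi\zeta(v)\rangle^2>2B/N^2,$$

attach $\varphi$ and update $\Pi$. The updated projection fixes $\varphi$. Each addition therefore increases $\sum\|\Pi\zeta(v)\|^2$ over that epoch by more than $2B/N^2$. Hence we add at most $N$ tests per epoch and $N^2$ per play. This defines $\mathcal T_{j+1}$.

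Let $\Pi_v$ be its projection at step $v$, and put $r(v)=\zeta(v)-\Pi_v\zeta(v)$. We show that $r$ is $\eta(H_j)$-diffuse. Fix a play. Let $\Pi^i$ be the projection at the first step of its $i$th epoch, and use the identity for the index after the last epoch. In epoch $i$,

$$r(v)=(\Pi^{i+1}-\Pi_v)\zeta(v)+(\mathrm{Id}-\Pi^{i+1})\zeta(v).$$

Fix $\varphi\in\{\pm1\}^K$. The first summand lies in the range of $\Pi^{i+1}-\Pi^i$ and has norm at most $\|\zeta(v)\|$. These ranges are mutually orthogonal. The squared inner products of the first summands with $\varphi$ therefore total at most

$$\frac{2B}N\sum_i\|(\Pi^{i+1}-\Pi^i)\varphi\|^2\le\frac{2B}N.$$

By construction, the corresponding total for the second summands is at most $N\cdot2B/N^2$. Thus $\sum_v\langle\varphi,r(v)\rangle^2\le8B/N$. Choosing $\varphi$ to be the appropriate vector of signs gives

$$\operatorname{avg}_k\Big|\sum_vh(v)r_k(v)\Big|\le\sqrt{8B}/J^3\qquad\text{whenever }\sum_vh(v)^2\le1.\tag{4.2}$$

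For $i=1,\dots,J^2$, mark the shortest prefix of the play on which $\sum h^2\ge i/J^2$, if it exists. Every prefix is a marked or empty prefix followed by an interval with $\sum h^2\le J^{-2}$. Apply (4.2) to each marked prefix, and Cauchy–Schwarz to the remaining interval. Since $\operatorname{avg}_kQ_k^r\le B$, the diffuseness is at most

$$J^2\sqrt{8B}/J^3+\sqrt B/J\le\eta(H_j).$$

Finally, let $f^j$ be the projection of $\zeta$ on the cells of $\mathcal T_j$. The energies $\mathbb E\sum_v\|f^j(v)\|^2$ are nondecreasing and lie in $[0,B]$. For some $j\le B/\kappa$, the next increment is at most $\kappa$. Take $f=f^j$, $g=f^{j+1}-f^j$, and $r=\zeta-f^{j+1}$. Pythagoras' theorem gives (b), and the properties of averaging projections give (d). ∎

### 4.3 | Diffuse drifts are hard to detect

The next lemma shows that diffuse drifts belonging to randomly chosen scenarios barely change the law of the play.

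**Lemma 7.** *Let $\psi$ be $W$-bounded and $\eta$-diffuse, where $W\ge1$. Let $\alpha$ be a drift with $\max|\alpha|+n\max|\psi|\le1/2$. If $l_1,\dots,l_n$ are independent and uniform in $[K]$, then the mean of the laws $\mathbb P_{\alpha+\psi_{l_1}+\dots+\psi_{l_n}}$ is within total variation distance $n\sqrt\eta\exp(2W)$ of $\mathbb P_\alpha$.*

*Proof.* By conditioning on the earlier indices and adding one index at a time, it suffices to treat $n=1$. The density of $\mathbb P_{\alpha+\psi_l}$ with respect to $\mathbb P_\alpha$ is

$$Y_l=\prod_v\Big(1+\frac{\psi_l(v)\varepsilon(v)}{1+\alpha(v)\varepsilon(v)}\Big).$$

Under $\mathbb P_\alpha$, the variable $\varepsilon/(1+\alpha\varepsilon)$ has conditional mean zero and variance $1/(1-\alpha^2)\le4/3$. Hence $\mathbb E_\alpha[Y_lY_{l'}/Z_{ll'}]=1$, where

$$Z_{ll'}=\prod_v\Big(1+\frac{\psi_l(v)\psi_{l'}(v)}{1-\alpha(v)^2}\Big)>0.$$

In particular, $\mathbb E_\alpha Y_l^2\le\exp(4W/3)$. The inequalities $1-1/Z\le\ln Z$ and $\ln(1+x)\le x$ give

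$$\mathbb E_\alpha[Y_lY_{l'}]-1\le\mathbb E_\alpha\Big[Y_lY_{l'}\sum_v\frac{\psi_l(v)\psi_{l'}(v)}{1-\alpha(v)^2}\Big].$$

Averaging over $l,l'$, we obtain

$$\operatorname{Var}_\alpha(\operatorname{avg}_lY_l)\le\tfrac43\,\mathbb E_\alpha\sum_v\langle Y,\psi(v)\rangle^2.$$

On each play, boundedness and diffuseness imply $\|\sum_vh(v)\psi(v)\|^2\le\eta\sqrt W$ whenever $\sum h^2\le1$. By duality, $\sum_v\langle Y,\psi(v)\rangle^2\le\eta\sqrt W\|Y\|^2$. The variance is thus at most $\frac43\eta\sqrt W\exp(4W/3)\le\eta\exp(4W)$. Its square root bounds the total variation distance. ∎

## 5 | UPPER BOUND: THE GAP IS SUBLINEAR

We show that a constant number of exponentiations of $K$ halves the ratio $\Gamma(K)/K$.

The idea is as follows. A scenario travelling alone would make $1/a_k$ small by following the drift $2\xi_k$. We let a random sample of scenarios approximate these drifts while travelling together. Splitting the sample into cells supplies the structured part of each drift. The diffuse parts can be added together, by Lemma 7. Scenarios then leave the sample in batches, to which we apply (4.1).

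**Lemma 8.** *There is an absolute integer $\Delta\ge1$ such that, for all positive integers $m,K$ with $\log^*K\ge\log^*m+\Delta$,*

$$\frac{\Gamma(K)}K\le\frac12\cdot\frac{\Gamma(m)}m.$$

*Proof.* Put $\beta=\Gamma(m)/m\in[1/m,1]$.

**Step 1: Parameters.** Set

$$\kappa=2^{-20},\quad B=124,\quad\nu=\kappa/m^2,\quad L=\nu^{-4},\quad W=2B/\nu,\quad I=20W/\nu.$$

For an integer $H\ge0$, define $N_0=1$ and, for $0\le i\le I$,

$$n_i=64m^2LN_i2^H,\qquad\eta_i=\big(64mLn_i\exp(44W)\big)^{-2},\qquad N_{i+1}=N_i\lceil84W/\eta_i^2\rceil.\tag{5.1}$$

Let $\eta(H)=\eta_I/2$. We will use Lemma 6 with $B,\kappa$, and this function.

We have $I=O(m^4)$ and $\log N_{i+1}\le5\log N_i+O(H+m^2)$. Hence $\log n_I$ and $\log(1/\eta(H))$ are at most $2^{O(m^4)}(H+1)$. The recursion in Lemma 6 runs an absolute number of times. Every $n_i$ that can arise is therefore bounded by an absolute number of exponentiations of $m$. Choose $\Delta$ so that the hypothesis implies $K\ge n_i^2$ for all of them.

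All these parameters are bounded in terms of $m$. Choose $\delta\le\nu$ sufficiently small in terms of $m$, and fix a game on $[K]$ as in Lemma 5. Every process below has entries $O(\delta)$. Our choice of $\delta$ ensures the smallness hypotheses of Lemmas 6 and 7 and the stated bounds on one-step overshoots.

Let $\zeta$ be $2\xi$, with coordinate $k$ stopped at the first position where $Q_k^\xi\ge30$. This process is $B$-bounded. Lemma 6 gives $\zeta=f+g+r$ and a system of $H$ tests. From now on, use this $H$ in (5.1).

**Step 2: Release times.** Let $\tau_k$ be the first position where $Q_k^\xi\ge30$ or $Q_k^g\ge1$. An *alarm* for $k$ occurs at any jump, and at any position where

$$a_k\le1/L\qquad\text{or}\qquad\max\{Q_k^\xi,Q_k^f,Q_k^r\}\ge W.$$

Let $b$ be $2\xi-f$, with each coordinate stopped at its first alarm. Then $Q_k^b\le10(W+1)\le20W$.

The *checkpoints of order $i$* on a play are its end and, for $j=1,\dots,N_i$, the first position where $\operatorname{avg}_kQ_k^b\ge20Wj/N_i$. They divide the steps into intervals, each satisfying

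$$\sum_v\|b(v)\|^2\le21W/N_i.\tag{5.2}$$

Here a step at a checkpoint belongs to the following interval.

Let $T_k^i$ be the first checkpoint of order $i$ at or after $\tau_k$. Since $N_i$ divides $N_{i+1}$, we have $\tau_k\preceq T_k^{i+1}\preceq T_k^i$. By telescoping, some $i<I$ satisfies

$$\mathbb E\operatorname{avg}_k\big[Q_k^b(T_k^i)-Q_k^b(T_k^{i+1})\big]\le20W/I=\nu.\tag{5.3}$$

Fix this $i$, and write $n=n_i$, $T_k=T_k^i$, and $T'_k=T_k^{i+1}$.

Scenario $k$ is *released* at the first position $\theta_k$ where one of the following holds:

1. An alarm for $k$ occurs.
2. The play has passed $T'_k$, and $Q_k^b$ has grown by at least 1 since then.
3. The position is $T_k$.

The release is *forced* if condition 1 or 2 holds, and *scheduled* otherwise. Define

$$\psi_k(v)=\begin{cases}r_k(v),&v\prec\theta_k\text{ and }v\prec\tau_k,\\ b_k(v),&v\prec\theta_k\text{ and }\tau_k\preceq v\prec T'_k,\\0,&\text{otherwise}.\end{cases}$$

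This process is $22W$-bounded. We claim that it is $\eta_i$-diffuse. The part given by the first case is a stopped version of $r$, so it is $(\eta_i/2)$-diffuse.

For the second case, fix a play and weights with $\sum h^2\le1$. Each coordinate is supported in one interval $J(k)$ of order $i+1$. Let $\pi_J$ be the fraction of scenarios assigned to interval $J$, and put $h_J^2=\sum_{v\in J}h(v)^2$. By Cauchy–Schwarz and (5.2), the average maximal partial sum is at most

$$\operatorname{avg}_k h_{J(k)}\Big(\sum_{v\in J(k)}b_k(v)^2\Big)^{1/2}\le\sqrt{\frac{21W}{N_{i+1}}}\sum_Jh_J\sqrt{\pi_J}\le\frac{\eta_i}2.$$

This proves the claim.

Put $\alpha_k=f_k+\psi_k$. Until release, the difference $2\xi_k-\alpha_k$ equals $g_k$ before $\tau_k$, zero from $\tau_k$ until $T'_k$, and $b_k$ from $T'_k$ on. The definitions of $\tau_k$ and $\theta_k$ therefore give

$$\sum_{v\prec\theta_k}(2\xi_k(v)-\alpha_k(v))^2\le3.\tag{5.4}$$

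**Step 3: The charge of one scenario.** Define

$$\chi_k=\begin{cases}1/a_k(\theta_k),&\text{if the release is forced},\\ \beta/a_k(\theta_k),&\text{if it is scheduled and }\theta_k\text{ is not a leaf},\\0,&\text{otherwise}.\end{cases}$$

Call the first two events $\mathcal A_k$ and $\mathcal B_k$. The alarm rule gives $0\le\chi_k\le2L$. We show that

$$\operatorname{avg}_k\mathbb E_{\alpha_k}\chi_k\le\beta/32.\tag{5.5}$$

Let $q_k=Q_k^\xi(\theta_k)$ and

$$X_k=\prod_{v\prec\theta_k}\frac{1+\alpha_k(v)\varepsilon(v)}{1+\xi_k(v)\varepsilon(v)}.$$

The numerators form the density of $\mathbb P_{\alpha_k}$ up to $\theta_k$, and the denominators multiply to $a_k(\theta_k)$. Thus $\mathbb E_{\alpha_k}\chi_k=\mathbb E[X_k(\mathbf 1_{\mathcal A_k}+\beta\mathbf 1_{\mathcal B_k})]$.

For a fair sign $\varepsilon$ and numbers $|\alpha|\le1/2$, $|\xi|\le1/3$, we have

$$\mathbb E\Big(\frac{1+\alpha\varepsilon}{1+\xi\varepsilon}\Big)^2=\frac{1+(\alpha-2\xi)^2-3\xi^2+\alpha^2\xi^2}{(1-\xi^2)^2}\le\exp\big((\alpha-2\xi)^2-\xi^2/2\big).$$

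Optional stopping and (5.4) give $\mathbb E[X_k^2\exp(q_k/2)]\le\exp(3)$. For any family of events $\mathcal C_k$, Cauchy–Schwarz now yields

$$\operatorname{avg}_k\mathbb E[X_k\mathbf 1_{\mathcal C_k}]\le\exp(3/2)\sqrt{w(\mathcal C)},\qquad w(\mathcal C):=\operatorname{avg}_k\mathbb E[\exp(-q_k/2)\mathbf 1_{\mathcal C_k}].\tag{5.6}$$

On $\mathcal B_k$, the position $\theta_k=T_k$ is not an end, so a defining condition of $\tau_k$ has occurred. Lemma 6(b) gives $w(\mathcal B)\le\exp(-15)+\kappa\le2\kappa$.

Each of the following five causes of a forced release contributes at most $\nu$ to $w(\mathcal A)$.

- A jump has probability at most $\delta$.
- The event $q_k\ge W$ contributes at most $\exp(-W/2)$.
- The event $\max\{Q_k^f,Q_k^r\}\ge W$ has average probability at most $2B/W$, by Lemma 6(d).
- Condition 2 has average probability at most $\nu$, by (5.3).
- The event $a_k(\theta_k)\le1/L$ contributes at most $L^{-1/4}$. Indeed, $\mathbb E(1+\xi\varepsilon)^{-1/4}\le(1-\xi^2)^{-1/4}\le\exp(\xi^2/2)$, so optional stopping gives $\mathbb E[a_k(\theta_k)^{-1/4}\exp(-q_k/2)]\le1$.

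By (5.6), the left side of (5.5) is at most $\exp(3/2)(\sqrt{5\kappa}/m+\beta\sqrt{2\kappa})$. Since $1/m\le\beta$, this is at most $\beta/32$.

**Step 4: Sending a sample down the tree.** Fix $l_1,\dots,l_n\in[K]$ and let $S=\{l_1,\dots,l_n\}$. Define the drift

$$\widehat\alpha_k(v)=f_k(v)+\sum_{j:\ l_j\text{ is in the cell of }k\text{ at }v}\psi_{l_j}(v).$$

It is the same for all scenarios in a cell. We claim that

$$\Phi_{\rm root}(S)\le\sum_{j=1}^n\mathbb E_{\widehat\alpha_{l_j}}\chi_{l_j}+mL(N_i+1)2^H.\tag{5.7}$$

Let $\mathcal D(v)$ be the partition of $[K]$ generated by the tests strictly above $v$. For $D\in\mathcal D(v)$, the probability of reaching $v$ under $\mathbb P_{\widehat\alpha_k}$ is the same for all $k\in D$. Call it $\mu(v,D)$. Let $S(v,D)$ consist of the members of $S\cap D$ not released strictly above $v$, and let $R(v,D)$ consist of those released at $v$.

At a position $v$ that is not an end, separate $R(v,D)$ from $S(v,D)$ and divide the remainder according to the tests at $v$. At a chance position, $\Phi_v$ is the prescribed mean of the children's values. At a step, it is at most every convex combination of them. Subadditivity therefore gives

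$$\mu(v,D)\Phi_v(S(v,D))\le\mu(v,D)\Phi_v(R(v,D))+\sum_{v'}\sum_{\substack{D'\in\mathcal D(v')\\D'\subseteq D}}\mu(v',D')\Phi_{v'}(S(v',D')),$$

where $v'$ runs over the children. At an end, all remaining scenarios are released. Iterating, we obtain

$$\Phi_{\rm root}(S)\le\sum_{v,D}\mu(v,D)\Phi_v(R(v,D)).\tag{5.8}$$

Serve each forced release separately, at cost at most $\chi_k$. Scheduled releases occur only at checkpoints of order $i$, and have $a_k>1/L$. At a leaf, those in $R(v,D)$ together cost at most $L$. Elsewhere, (4.1) bounds their cost by the sum of their charges plus $mL$. Hence

$$\Phi_v(R(v,D))\le\sum_{k\in R(v,D)}\chi_k+mL\,\mathbf 1[v\text{ is a checkpoint of order }i].$$

In (5.8), the charges contribute at most the first term of (5.7).

To bound the other contribution, let $\iota(v)\le H$ count the tests strictly above $v$. Each test splits a class into at most two. Consequently, the weight $2^{-\iota(v)}\sum_D\mu(v,D)$ of a position is at least the total weight of its children. Every antichain thus has weight at most 1. The checkpoints of order $i$ form a union of $N_i+1$ antichains, which proves (5.7).

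**Step 5: Choosing the sample.** Now take $l_1,\dots,l_n$ independently and uniformly, and condition on $l_j=k$. Let $\psi^{(k)}$ be $\psi$ with each coordinate $l$ stopped at the first step where $l$ and $k$ lie in different cells. This process does not depend on the other sample indices, and

$$\widehat\alpha_k=\alpha_k+\sum_{j'\ne j}\psi^{(k)}_{l_{j'}}.$$

Moreover, $\psi^{(k)}$ is $22W$-bounded and $\eta_i$-diffuse. The charge $\chi_k\in[0,2L]$ depends only on $k$ and the play. By Lemma 7 and (5.1), the conditional mean of $\mathbb E_{\widehat\alpha_k}\chi_k$ exceeds $\mathbb E_{\alpha_k}\chi_k$ by at most

$$2Ln\sqrt{\eta_i}\exp(44W)=\frac1{32m}\le\frac\beta{32}.$$

The last term of (5.7) is at most $n/(32m)\le n\beta/32$. Together with (5.5), this shows that the mean of $\Phi_{\rm root}(S)$ is at most $3n\beta/32$.

Since $K\ge n^2$, the sample has no repetitions with probability at least $1/2$. A uniformly random $n$-element subset of $[K]$ therefore has mean value at most $3n\beta/16$. Cover $[K]$ by $\lceil K/n\rceil\le2K/n$ cyclic blocks of length $n$ in a random ordering. Subadditivity gives $\Phi_{\rm root}([K])\le3\beta K/8\le\beta K/2$. ∎

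We can now determine the growth of the gap.

**Theorem 2.** *There is an absolute constant $\Delta$ such that the worst-case integrality gap of model (2.1), on series-parallel digraphs rooted at their source and with $K$ scenarios, satisfies*

$$2^{-20}\,16^{-\log^*K}K\le\gamma(K)\le2^{-\lfloor(\log^*K)/\Delta\rfloor}K.$$

*In particular, $\gamma(K)=K/2^{\Theta(\log^*K)}$ as $K\to\infty$.*

*Proof.* The lower bound is Theorem 1. We show by induction on $j$ that $\log^*K\ge j\Delta$ implies $\Gamma(K)\le2^{-j}K$. The case $j=0$ is the bound $\Gamma(K)\le K$. For $j\ge1$, apply Lemma 8 with $m=\mathrm{tow}((j-1)\Delta)$. Lemma 4 completes the proof. ∎

**Corollary 1.** *As $\epsilon\to0$, the least $K$ with $\gamma(K)\le\epsilon K$ satisfies $\log^*K=\Theta(\log(1/\epsilon))$.*

Proposition 1 and Theorem 2 also hold for undirected two-terminal series-parallel graphs when the root and the common terminal are the two poles. Indeed, every simple path between the poles follows the natural orientation, so OPT and LP agree with those of the directed instance.

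## 6 | CONCLUSIONS

On series-parallel digraphs, the relaxation of the two-stage stochastic minimum $s-t$ cut model is exact for two scenarios, but its worst-case gap grows as $K/2^{\Theta(\log^*K)}$. The series-parallel structure thus improves the trivial bound $K$ by an unbounded factor. Guaranteeing an improvement by a large factor $1/\epsilon$, however, requires a number of scenarios that is a tower of height $\Theta(\log(1/\epsilon))$.

We have not determined the constant in the exponent, and our value of $\Delta$ is very large. The results concern the strength of the relaxation. The lower bound uses graphs of quasi-polynomial size and is not a hardness result, and we make no efficiency claim for the construction behind the upper bound. It remains open whether the gap is $o(K)$ on every class of graphs of bounded treewidth.
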